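\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\ns}{n_{\rm s}}
\newcommand{\nc}{n_{\rm c}}
\newcommand{\As}{A_{\rm s}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\Mt}{\widetilde{M}_{\rm s}}
\newcommand{\ETL}{E_{\rm TL}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[A short proof of a two-level identity]{A short proof of the eigenvalue identity for the two-level convergence factor}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a symmetric two-level method for a symmetric positive definite system. Suppose that the coarse solve is exact, the smoother contracts the energy norm on its own subspace, and the smoothing and coarse spaces together span the whole space. Xuefeng Xu showed that the convergence factor is then one minus a specified eigenvalue of a preconditioned Schur complement, whether or not the two spaces overlap. We give a short proof under the same assumptions. After one substitution and the expansion of one square, the fraction of energy removed by postsmoothing becomes a weighted mean of the positive eigenvalues of that matrix. The same calculation diagonalizes the iteration matrix and recovers the sup-inf identity of Falgout, Vassilevski, and Zikatanov.
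\end{abstract}

\maketitle

\section{Introduction}

A multilevel solver is built from two-level steps, each of which combines an inexpensive relaxation with a correction computed in a smaller space. Exact formulas for the contraction achieved by one such step show how these two components should be matched; see~\cite{Notay2015,XZ2017} for surveys.

Let $A\in\R^{n\times n}$ be symmetric positive definite (SPD), and suppose that we wish to solve
\[
A\bu=\mathbf{f}.
\]
Relaxation takes place in the range of a matrix $S\in\R^{n\times\ns}$ and uses an approximation $\Ms$ of $\As:=S^{T}AS$. The coarse space is the range of a matrix $P\in\R^{n\times\nc}$, and systems with $A_{\rm c}:=P^{T}AP$ are solved exactly. Algorithm~\ref{alg:TL} gives one cycle, starting from $\bu^{(0)}$. It includes two-grid methods ($S=I$) and two-level hierarchical basis methods ($(S\ \,P)$ square and invertible).

\begin{algorithm}[!htbp]
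\caption{\ One symmetric two-level cycle.}\label{alg:TL}
\begin{enumerate}
\item Presmooth: $\bu^{(1)}=\bu^{(0)}+S\Ms^{-1}S^{T}(\mathbf{f}-A\bu^{(0)})$.
\item Correct: $\bu^{(2)}=\bu^{(1)}+PA_{\rm c}^{-1}P^{T}(\mathbf{f}-A\bu^{(1)})$.
\item Postsmooth: $\bu^{(3)}=\bu^{(2)}+S\Ms^{-T}S^{T}(\mathbf{f}-A\bu^{(2)})$.
\end{enumerate}
\end{algorithm}

With $\Pi_{A}:=PA_{\rm c}^{-1}P^{T}A$, a cycle multiplies the error by
\begin{equation}\label{ETL}
\ETL=\big(I-S\Ms^{-T}S^{T}A\big)(I-\Pi_{A})\big(I-S\Ms^{-1}S^{T}A\big).
\end{equation}
The energy norm $\|\ETL\|_{A}$ is called the \textit{convergence factor}. Suppose that $S$ and $P$ have full column rank, their ranges together span $\R^{n}$, $\nc<n$, and $\Ms+\Ms^{T}-\As$ is SPD. In this setting, Falgout, Vassilevski, and Zikatanov~\cite[Theorem~4.1]{FVZ2005} expressed the convergence factor through a sup-inf problem. Xu~\cite[Theorem~3.1]{Xu2021} later obtained the explicit formula
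\[
\|\ETL\|_{A}=1-\lambda_{\ns+\nc-n+1}\big(\Mt^{-1}S^{T}A(I-\Pi_{A})S\big),
\]
where eigenvalues are numbered in increasing order and
\begin{equation}\label{Mt}
\Mt:=\Ms^{T}\big(\Ms+\Ms^{T}-\As\big)^{-1}\Ms.
\end{equation}

The proof in~\cite{Xu2021} is the only one we know of this formula in its full generality. It establishes the positivity of the two-level preconditioner, and then follows an eigenvalue through two cyclic permutations of matrix factors and a block triangularization. For two-grid methods, related descriptions of the spectrum appear in~\cite{TMNV2010,Notay2015,GN2019}, and a semidefinite version appears in~\cite{Xu2024}. The description in~\cite[Theorem~1.1]{GN2019}, due to Garc\'{\i}a Ramos, Kehl, and Nabben, requires the combined smoother to be invertible on the whole space, which fails when $\ns<n$.

In this note we prove Xu's formula by computing the energy of a vector before and after postsmoothing. The argument rests on two observations.
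\begin{itemize}
\item Every error left by the coarse correction has the form $(I-\Pi_{A})S\bx$. This fact alone accounts for the index $\ns+\nc-n+1$.
\item In the variable $\bx$, the Schur complement $S^{T}A(I-\Pi_{A})S$ gives both the energy of that error and the residual seen by the smoother. The relative loss of energy is therefore a weighted mean of the eigenvalues in the formula, and the zero eigenvalues have weight zero.
\end{itemize}

The individual tools are known. Passing to the cycle with one smoothing step and working on the $A$-orthogonal complement of the coarse space are standard~\cite{FV2004,FVZ2005,Zikatanov2008,XZ2017}, as is the energy identity for a smoothing step. The representation $(I-\Pi_{A})S\bx$ occurs as the constraint of the sup-inf problem in~\cite{FVZ2005}. Transferring an iteration to a semidefinite system through a surjective map is the idea behind~\cite{Griebel1994} and auxiliary space theory; see in particular~\cite[Proposition~3.4]{PX2025}. Our contribution is to combine these tools into a direct proof that needs neither the preconditioner, nor the sup-inf problem, nor any tracking of eigenvalues from one matrix to another.

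Section~\ref{sec:pre} fixes the setting and outlines the earlier proof. Section~\ref{sec:main} contains the short proof, two applications, and a comparison. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item[--] $\Ran(X)$ is the range of $X$.
\item[--] $\lambda_{1}(X)\leq\lambda_{2}(X)\leq\cdots$ are the eigenvalues of a matrix $X$ with real spectrum, repeated according to multiplicity.
\item[--] $\|\bv\|_{A}=(\bv^{T}A\bv)^{1/2}$, and $\|X\|_{A}$ is the associated operator norm.
\item[--] $X^{\ast}=A^{-1}X^{T}A$ is the adjoint of $X\in\R^{n\times n}$ in the $A$-inner product.
\end{itemize}
We shall use two textbook facts: the spectral theorem, and $\|XX^{\ast}\|_{A}=\|X\|_{A}^{2}$.

\subsection{The setting}

Our hypotheses are those of~\cite{Xu2021}, except that we do not need the convention that $S=I$ when $\ns=n$.
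\begin{itemize}
\item[(H1)] $A$ is SPD, $S$ and $P$ have full column rank, and $\nc<n$.
\item[(H2)] $\Ran(S)+\Ran(P)=\R^{n}$. The sum need not be direct.
\item[(H3)] $\Ms$ is nonsingular and $\Ms+\Ms^{T}-\As$ is SPD.
\end{itemize}
By (H3), the matrix $\Mt$ is SPD, and inverting~\eqref{Mt} gives
\begin{equation}\label{Mt-inv}
\Mt^{-1}=\Ms^{-1}+\Ms^{-T}-\Ms^{-1}\As\Ms^{-T}.
\end{equation}
We abbreviate the coarse correction, the postsmoothing step, and the Schur complement by
\[
Q:=I-\Pi_{A},\qquad G:=I-S\Ms^{-T}S^{T}A,\qquad K:=S^{T}AQS.
\]
Thus $Q=Q^{2}=Q^{\ast}$ is the $A$-orthogonal projector with kernel $\Ran(P)$, and~\eqref{ETL} reads $\ETL=GQG^{\ast}$.

\subsection{The existing proof}\label{subsec:old}

For later comparison, we list the steps of the argument in~\cite{Xu2021}. Our proof does not rely on them.
\begin{enumerate}
\item[(i)] One writes $\ETL=I-B_{\rm TL}^{-1}A$, computes $B_{\rm TL}^{-1}$ using a second symmetrization of $\Ms$, and shows by a null space argument that $B_{\rm TL}^{-1}$ is SPD.
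\item[(ii)] Conjugation by $A^{1/2}$ shows that $B_{\rm TL}^{-1}A$ has its spectrum in $(0,1]$ and that $\|\ETL\|_{A}=1-\lambda_{1}(B_{\rm TL}^{-1}A)$.
\item[(iii)] Permuting the factors of $\ETL$ cyclically and multiplying the two smoothing steps shows that $B_{\rm TL}^{-1}A$ has the spectrum of $S\Mt^{-1}S^{T}AQ+\Pi_{A}$.
\item[(iv)] In a basis that diagonalizes $\Pi_{A}$, this matrix and $S\Mt^{-1}S^{T}AQ$ are block triangular with a common diagonal block. Together with (ii), this identifies the desired eigenvalue as $\lambda_{\nc+1}(S\Mt^{-1}S^{T}AQ)$.
\item[(v)] A second cyclic permutation, now of rectangular factors, leads to $\Mt^{-1}K$ and removes $n-\ns$ zero eigenvalues.
\end{enumerate}

\section{A short proof of the identity and its applications}\label{sec:main}

\subsection{The short proof}

\begin{theorem}[{Xu~\cite[Theorem~3.1]{Xu2021}}]\label{thm:main}
If {\rm(H1)--(H3)} hold, then
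\begin{equation}\label{identity}
\|\ETL\|_{A}=1-\lambda_{\ns+\nc-n+1}\big(\Mt^{-1}S^{T}A(I-\Pi_{A})S\big).
\end{equation}
\end{theorem}

\begin{proof}
Applying $Q$ to (H2) gives $\Ran(QS)=\Ran(Q)$. Hence $K=(QS)^{T}A(QS)$ is positive semidefinite of rank $n-\nc>0$, and its nullity is $d:=\ns+\nc-n$. By the spectral theorem, $\R^{\ns}$ has an $\Mt$-orthonormal basis $\{\bx_{i}\}$ with $K\bx_{i}=\mu_{i}\Mt\bx_{i}$, where $\mu_{i}:=\lambda_{i}(\Mt^{-1}K)$ is zero for $i\leq d$ and positive for $i>d$.

The vectors of $\Ran(Q)$ are exactly those of the form $\bv=QS\bx$ with $\bx=\sum_{i}c_{i}\bx_{i}$. For such a vector, $S^{T}A\bv=K\bx$, so $G\bv=\bv-S\Ms^{-T}K\bx$. Expanding the square and using~\eqref{Mt-inv}, we find
\begin{equation}\label{energy}
\begin{aligned}
\|\bv\|_{A}^{2}&=\bx^{T}K\bx=\sum_{i>d}\mu_{i}c_{i}^{2},\\
\|G\bv\|_{A}^{2}&=\bx^{T}K\bx-(K\bx)^{T}\Mt^{-1}(K\bx)=\sum_{i>d}(1-\mu_{i})\,\mu_{i}c_{i}^{2}.
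\end{aligned}
\end{equation}
For $\bv\neq0$, the ratio $\|G\bv\|_{A}^{2}/\|\bv\|_{A}^{2}$ is thus a weighted mean of the numbers $1-\mu_{i}$ with $i>d$. It is at most $1-\mu_{d+1}$, with equality for $\bx=\bx_{d+1}$. Since $\ETL=(GQ)(GQ)^{\ast}$ and $Q$ is an $A$-orthogonal projector,
\[
\|\ETL\|_{A}=\|GQ\|_{A}^{2}=\max_{0\neq\bv\in\Ran(Q)}\frac{\|G\bv\|_{A}^{2}}{\|\bv\|_{A}^{2}}=1-\mu_{d+1}.\qedhere
\]
\end{proof}

We keep the notation $d$, $\mu_{i}$, $\bx_{i}$ for the rest of the section.

\subsection{The first application}

The block triangular form in~\cite{Xu2021} also gives the whole spectrum of $\ETL$~\cite[Corollary~3.4]{Xu2021}. The formulas~\eqref{energy} yield this result too, and they supply the eigenvectors.

\begin{corollary}
Assume {\rm(H1)--(H3)}, and put $\bw_{i}:=\mu_{i}^{-1/2}GQS\bx_{i}$ for $d<i\leq\ns$. Then
\begin{equation}\label{decomp}
\ETL=\sum_{i>d}\bw_{i}\bw_{i}^{T}A\qquad\text{and}\qquad\bw_{i}^{T}A\bw_{j}=(1-\mu_{i})\delta_{ij}.
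\end{equation}
In particular, every $\mu_{i}$ is at most $1$, and the eigenvalues of $\ETL$, with multiplicity, are $1-\mu_{d+1},\ldots,1-\mu_{\ns}$ together with $\nc$ further zeros.
\end{corollary}

\begin{proof}
Let $\bz_{i}:=\mu_{i}^{-1/2}QS\bx_{i}$ for $i>d$, so that $\bw_{i}=G\bz_{i}$. Comparing coefficients in the two quadratic forms~\eqref{energy} gives $\bz_{i}^{T}A\bz_{j}=\delta_{ij}$ and $\bw_{i}^{T}A\bw_{j}=(1-\mu_{i})\delta_{ij}$. The $n-\nc$ vectors $\bz_{i}$ are therefore an $A$-orthonormal basis of $\Ran(Q)$, and $Q=\sum_{i>d}\bz_{i}\bz_{i}^{T}A$. Inserting this into $\ETL=GQG^{\ast}$ proves~\eqref{decomp}.

It follows that $1-\mu_{i}=\|\bw_{i}\|_{A}^{2}\geq0$ for $i>d$. The vectors $\bw_{i}$ with $\mu_{i}<1$ are mutually $A$-orthogonal eigenvectors of $\ETL$ with eigenvalues $1-\mu_{i}$, and $\ETL$ vanishes on their $A$-orthogonal complement. That complement has dimension $\nc+\#\{i:\mu_{i}=1\}$, as required.
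\end{proof}

\subsection{The second application}

In the same coordinates, the sup-inf problem of~\cite{FVZ2005} can be solved by inspection.

\begin{corollary}[{Falgout, Vassilevski, and Zikatanov~\cite[Theorem~4.1]{FVZ2005}}]
If {\rm(H1)--(H3)} hold, then $\|\ETL\|_{A}=1-1/\kappa$, where
\[
\kappa:=\sup_{0\neq\bv\in\Ran(Q)}\ \inf_{\bx:\,QS\bx=\bv}\frac{\bx^{T}\Mt\bx}{\|\bv\|_{A}^{2}}.
\]
\end{corollary}

\begin{proof}
Write $\bx=\sum_{i}c_{i}\bx_{i}$. By the first line of~\eqref{energy}, the kernel of $QS$ is spanned by $\bx_{1},\ldots,\bx_{d}$. The constraint $QS\bx=\bv$ therefore fixes $c_{i}$ for $i>d$ and leaves the other coefficients free. As $\bx^{T}\Mt\bx=\sum_{i}c_{i}^{2}$, the infimum is attained when the free coefficients vanish. Hence
\[
\kappa=\sup_{(c_{i})_{i>d}\neq0}\frac{\sum_{i>d}c_{i}^{2}}{\sum_{i>d}\mu_{i}c_{i}^{2}}=\frac{1}{\mu_{d+1}},
\]
and Theorem~\ref{thm:main} gives the claim.
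\end{proof}

\subsection{Further discussion}

The proof outlined in Subsection~\ref{subsec:old} works with $n\times n$ matrices until its last step. The coarse space contributes $\nc$ eigenvalues equal to $1$ to $B_{\rm TL}^{-1}A$. Step (iv) turns them into zeros, and step (v) discards $n-\ns$ of these zeros. Because eigenvalues move from one end of the spectrum to the other, the bounds from (i) and (ii) are used to determine their order.

In our proof these $\nc$ eigenvalues never appear. Two pieces of the earlier argument have counterparts: the norm formula in (ii) becomes $\|XX^{\ast}\|_{A}=\|X\|_{A}^{2}$, and the product of smoothing steps in (iii) becomes the square in~\eqref{energy}. The preconditioner and its positivity, the second symmetrized smoother, the preliminary spectral bounds, the block triangularization, and both cyclic permutations are all dispensed with. In their place we use the equality $\Ran(QS)=\Ran(Q)$ and an eigenbasis of the one matrix named in the theorem.

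One could also derive~\eqref{identity} from the sup-inf identity of~\cite{FVZ2005}, or from the general sup-inf formula of auxiliary space theory~\cite[Theorem~3.5]{PX2025}. On that route one must first prove the sup-inf formula and then evaluate it. The direct calculation avoids the inner minimization, because both energies in~\eqref{energy} are the same for every $\bx$ that represents a given $\bv$.

\section{Conclusions}\label{sec:con}

Under the hypotheses of~\cite{Xu2021}, the eigenvalue identity for the two-level convergence factor follows from writing the corrected error as $(I-\Pi_{A})S\bx$ and computing its energy before and after postsmoothing. Overlap between the smoothing and coarse spaces needs no separate treatment, since it only adds terms of weight zero. The same two energy formulas give the spectral decomposition of the iteration matrix and the earlier sup-inf identity.

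\end{document}
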